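# The Communication Cost of Improving on RowNorm for the Language-Model Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Somasundaram et al. showed that softmax induces a row diameter constraint on updates to the language-model head, and that RowNorm attains $1/\sqrt2$ of the best first-order decrease under this constraint. RowNorm handles each token separately, so it needs no communication when the vocabulary is sharded across workers. We determine how much communication a better guarantee requires. For $V$ tokens and width $d$ with $\log V\ll d\le V$, there are two sharp thresholds. Every fixed improvement on $1/\sqrt2$ costs $\Omega(V\log V)$ bits, and $O(V\log V)$ bits suffice for every ratio below $2\sqrt2-2\approx0.828$. Every fixed ratio between $2\sqrt2-2$ and $1$ costs $\Theta(Vd)$ bits, the order of sending the entire gradient. The second threshold is also the exact worst-case ratio of RowNorm when each token receives its own optimal step size. If the guarantee must hold with certainty, every fixed improvement on RowNorm costs $\Omega(Vd)$ bits. The lower bounds are unconditional and allow unlimited interaction and local computation.

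## 1 Introduction

The language-model head (LM head) is a matrix $U\in\mathbb R^{V\times d}$ with one row per token, which predicts $\operatorname{softmax}(Uh)$ from a hidden state $h$. Somasundaram et al. (2026a) measure an update $S$ by the largest change it causes in pairwise log odds over unit hidden states. They show that this quantity is the row diameter $D(S)=\max_{i<j}\|s_i-s_j\|$.

The rows $g_i$ of a cross-entropy gradient $G$ sum to zero. Writing $S=-\eta\Phi$, the best first-order decrease at diameter $\eta$ is $\eta\mathcal T(G)$, where

$$
\mathcal T(G)=\max_{D(\Phi)\le1}\langle G,\Phi\rangle_F. \tag{1}
$$

This problem couples every pair of tokens. RowNorm ignores the coupling and takes $\phi_i=g_i/(2\|g_i\|)$. Somasundaram et al. prove that it attains at least $\mathcal T(G)/\sqrt2$, and that the constant is sharp for this particular update.

Their extremal example does not limit other updates, because a single rescaling of RowNorm solves it exactly. To choose even this rescaling, however, a token needs information about other tokens. Large heads are commonly sharded along the vocabulary (Shoeybi et al., 2019), so that information has to travel between devices. This leads to the following question:

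> *How many bits must the tokens exchange to guarantee a larger share of the steepest descent than RowNorm does?*

We answer it, up to constant factors, for every fixed ratio below $1$ except one boundary value. Table 1 previews the result.

| Bits per token, $b$ | Best worst-case ratio | Update approaching it |
|---|---|---|
| $b\ll\log V$ | $1/\sqrt2\approx0.707$ | RowNorm |
| $\log V\ll b\ll d$ | $2\sqrt2-2\approx0.828$ | RowNorm with per-token step sizes |
| $b\gg d$ | $1$ | Exact solution for a quantized gradient |

**Table 1: Three communication regimes.** Ratios are limits as $V\to\infty$ with $\log V\ll d\le V$ and failure probability $1/3$. Each is optimal over all protocols.

The middle row has a geometric explanation. A few bits let a token learn how far to move, but they cannot tell it a useful new direction in $\mathbb R^d$. Section 3 shows that choosing the distances alone guarantees exactly $2\sqrt2-2$.

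The first row needs a different argument. Good step sizes can be written down with $O(1)$ bits per token, but finding them costs $\Omega(\log V)$. To lengthen its step safely, a token must rule out a nearly opposite gradient row on another worker. We prove that a few such pairs stay hidden from every protocol that uses $o(V\log V)$ bits.

Throughout, we consider one step on a worst-case gradient. Vector norms are Euclidean and logarithms are natural. Equation (4) states the main result. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

## 2 Sharded updates

We say that $\Phi$ *has ratio* $\alpha$ for $G$ if

$$
\boxed{D(\Phi)\le1\qquad\text{and}\qquad\langle G,\Phi\rangle_F\ge\alpha\,\mathcal T(G).} \tag{2}
$$

Both conditions are invariant under a common shift of the rows, so we do not require $\Phi$ to be centered.

A gradient is *admissible* if $\mathbf 1^\top G=0$ and every nonzero row has norm in $[2^{-V},2^V]$. The range serves only to give approximate norms a finite encoding.

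**Protocols.** The rows are divided among workers by a fixed partition in which no worker holds more than $2V/3$ rows. The workers share a random string and take turns writing bits on a public board. The board and the string determine who writes next. At the end, each worker outputs its rows of $\Phi$ as a function of its rows of $G$, the board, and the string. Local computation and the number of rounds are unrestricted.

The cost of a protocol is the largest number of bits it writes, and we pad all runs to this length. Let $C(\alpha,\delta)$ be the least cost of a protocol whose output has ratio $\alpha$ with probability at least $1-\delta$ on every admissible gradient.

**Why allow every zero-sum matrix?** Each one is a cross-entropy gradient up to scale. Given $G$, choose a small $\lambda>0$ and set $U_{ik}=\log(1/V+\lambda G_{ik})$. Use the batch that pairs each coordinate vector $e_k$, as a hidden state, with each target token. Since $\operatorname{softmax}(Ue_k)=\mathbf 1/V+\lambda Ge_k$, the mean gradient is $\lambda G/d$.

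## 3 Geometry of Per-Token Step Sizes

**Scaled RowNorm.** Let $u_i=g_i/\|g_i\|$, with $u_i=0$ when $g_i=0$. We call $\Phi$ a *scaled RowNorm update* if $\phi_i=r_iu_i$ for scalars $r_i\ge0$. RowNorm is the case $r_i=1/2$. Let $\mathcal T_{\rm sc}(G)$ be the maximum in equation (1) over these updates.

**What is lost by fixing the directions?** Let $G\ne0$ be zero-sum with rank $k$, and put $J_k=\sqrt{k/(2k+2)}$. Then

$$
\boxed{\frac{\mathcal T_{\rm sc}(G)}{\mathcal T(G)}\ge\frac1{\frac12+J_k},
\qquad
\inf_{V,d,G}\frac{\mathcal T_{\rm sc}(G)}{\mathcal T(G)}=\alpha_\star:=2\sqrt2-2.} \tag{3}
$$

For the inequality, use Jung's theorem to place an optimal $\Phi$ in the ball of radius $J_k$ about the origin. Project each $\phi_i$ onto the ray through $u_i$. By Thales' theorem, the projection lies on the sphere with center $\phi_i/2$ and radius $\|\phi_i\|/2$. Any two centers are within $1/2$ of each other, so the projections have diameter at most $1/2+J_k$.

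The infimum is approached by many nearly orthogonal pairs of rows, with an angle of $135^\circ$ inside each pair. Appendix B proves both statements.

## 4 Communication for the LM Head

Fix $\alpha\in(0,1)$ with $\alpha\ne\alpha_\star$. There is a constant $K=K(\alpha)$ such that, whenever $V\ge K$, $K\log V\le d\le V$, and $0\le\delta\le1/3$,

$$
\boxed{
C(\alpha,\delta)=
\begin{cases}
0, & \alpha\le1/\sqrt2,\\[2pt]
\Theta\big(V\min\{d,\log(V/\delta)\}\big), & 1/\sqrt2<\alpha<\alpha_\star,\\[2pt]
\Theta(Vd), & \alpha_\star<\alpha<1.
\end{cases}} \tag{4}
$$

The implied constants depend only on $\alpha$, and we read $\log(V/0)$ as $\infty$. In particular, the answer is the same for two workers and for $V$ workers.

The first line is the RowNorm guarantee of Somasundaram et al. (2026a). For the upper bound in the second line, each token broadcasts its approximate norm and $O(\log(V/\delta))$ random signs. These determine all pairwise angles accurately enough to choose the step sizes in equation (3). Alternatively, each token can broadcast a quantized row in $O(d)$ bits, which gives any fixed ratio below $1$ with certainty. Appendix C analyzes both protocols.

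### 4.1 The two lower bounds

**The barrier at $2\sqrt2-2$.** This bound holds in a stronger model. An advisor who sees $G$ and the shared string writes $m$ bits, after which the workers output their rows. Every protocol is such a scheme, with its board as the advice. If $V\ge24$, $d\le V$, and the output has ratio $\alpha$ with probability at least $2/3$ on every admissible gradient, then

$$
\boxed{\alpha\le\alpha_\star+160\sqrt{\frac{m/V+\log V}{d}}.} \tag{5}
$$

For fixed $\alpha>\alpha_\star$ and large $K$, this gives $m=\Omega(Vd)$.

Equation (5) also limits unsharded optimizers that compute each update row from its own gradient row and a summary of $G$. For example, the summary may contain a $d\times d$ preconditioner and one scale per token, stored with $O(\log V)$ bits per entry. When $\log V\ll d\ll V/\log V$, no such rule guarantees more than $\alpha_\star+o(1)$.

**The barrier at $1/\sqrt2$.** For every fixed $\alpha\in(1/\sqrt2,1)$, and for $V,d,\delta$ as in equation (4),

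$$
\boxed{C(\alpha,\delta)=\Omega\big(V\min\{d,\log(V/\delta)\}\big).} \tag{6}
$$

Equations (5) and (6), together with the two protocols, prove equation (4).

**The hard gradients.** Both proofs use one family. First merge the workers into two parties, Alice and Bob, each holding at least $V/3$ rows. If some worker has at least $V/3$ rows, it is Alice. Otherwise, add workers to Alice until she first reaches $V/3$ rows.

Let $n+1\le V/3$ and $q\le d$. Regard $Q=\{\pm q^{-1/2}\}^q$ as a set of unit vectors in $\mathbb R^d$. For $X,Y\in Q^n$, define $G(X,Y)$ by the rows

$$
\text{Alice: }\ x_1,\dots,x_n,\ -\sum_ix_i,
\qquad
\text{Bob: }\ -y_1,\dots,-y_n,\ \sum_jy_j,
$$

with all other rows zero. This gradient is admissible. Denote the corresponding output rows by $\phi_1,\dots,\phi_n,\phi_0$ and $\psi_1,\dots,\psi_n,\psi_0$. Then

$$
\langle G,\Phi\rangle_F=\sum_ia_i+\sum_jb_j,
\qquad
a_i=\langle x_i,\phi_i-\phi_0\rangle,
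\quad
b_j=-\langle y_j,\psi_j-\psi_0\rangle. \tag{7}
$$

Each party can compute its own *scores*, $a_i$ or $b_j$. They lie in $[-1,1]$ whenever $D(\Phi)\le1$.

A pair $(x,y)$ is *$\rho$-correlated* if $x$ is uniform and each coordinate of $y$ independently agrees with that of $x$ with probability $(1+\rho)/2$. Appendix D proves equation (5) by giving every pair $(x_i,y_i)$ correlation $1/\sqrt2$. Appendices E and F prove equation (6) by planting a constant number of pairs with correlation close to $1$.

## 5 Conclusion

RowNorm's factor $1/\sqrt2$ is asymptotically optimal among all updates that use $o(\log V)$ bits per token. From there until the budget reaches order $d$, the best possible improvement comes from assigning a step size to each token, and it gives $2\sqrt2-2$. Any further fixed gain requires communication proportional to the size of the gradient.

These results are asymptotic, and our constants give no numerical conclusion at current model sizes. The protocols save communication but still solve convex programs with a constraint for each token pair. At the single value $\alpha=\alpha_\star$, we show only that the cost lies between the second and third lines of equation (4).

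## Appendix A. Related work

**RowNorm and the diameter problem.** Pethick et al. (2025) obtain row normalization as a linear minimization oracle, and Lau and Su (2026) obtain its projected form from symmetry. The diameter problem and the use of Jung's theorem to analyze RowNorm are due to Somasundaram et al. (2026a). Their follow-up (2026b) extends the framework to attention and keeps the same guarantee for the head. We know of no earlier communication bound for this problem.

**Sharded optimizers.** Muon couples the rows of a gradient, which has motivated changes in data placement (Gao et al., 2026). Li et al. (2026) take RowNorm steps between orthogonalizations and note that normalizing complete rows needs no collective operation. These works account for the cost of particular algorithms.

**High-dimensional extent problems.** Agarwal and Sharathkumar (2015) use nearly orthogonal vectors and an antipodal point to prove streaming barriers of $\sqrt2$ for the diameter and $(1+\sqrt2)/2$ for the minimum enclosing ball. Our planted instance shares this geometric idea. Their second constant equals $1/\alpha_\star$, although the streaming threshold turned out to be $2/\sqrt e$ (Giliberti et al., 2026). Those problems measure a given point set, whereas ours asks the workers to construct one.

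**Hidden pairs.** Planting a correlated pair among random vectors is the light bulb problem of Valiant (1988). The noise is essential to our bound. Two parties can detect an *exact* match between sets of size $n$ with $O(n)$ bits (Håstad and Wigderson, 2007), and two rounds already beat $n\log n$ (Sağlam and Tardos, 2013). Appendix E shows that with constant noise, no number of rounds removes the logarithm.

**Tools.** The sign sketch comes from Goemans and Williamson (1995) and Charikar (2002). Dividing a transcript's information among independent inputs is standard (Bar-Yossef et al., 2004). So are the comparison of rectangles under independent and correlated inputs (see Chakrabarti and Regev, 2010) and the splitting of a function by Fourier degree (O'Donnell, 2014). The dependence on $\delta$ uses an inequality of Mossel et al. (2006).

## Appendix B. Proof of the scaled RowNorm guarantee

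This appendix proves equation (3).

**Projection onto the gradient rays.** Let $\Phi$ attain $\mathcal T(G)$. Projecting its rows onto the row space of $G$ keeps it optimal. Jung's theorem (1901) says that a set of diameter at most $1$ in $k$ dimensions lies in a ball of radius $J_k$. After a common shift, we may therefore assume $\|\phi_i\|\le J_k$ for all $i$.

Put $t_i=\max\{\langle\phi_i,u_i\rangle,0\}$. Since $\|t_iu_i\|^2=t_i\langle\phi_i,u_i\rangle$, we have $\|t_iu_i-\phi_i/2\|=\|\phi_i\|/2$. Hence

$$
\|t_iu_i-t_ju_j\|\le\frac{\|\phi_i\|}2+\frac{\|\phi_i-\phi_j\|}2+\frac{\|\phi_j\|}2\le\frac12+J_k .
$$

Moreover, $\sum_i\|g_i\|t_i\ge\langle G,\Phi\rangle_F$. The step sizes

$$
r_i^\star=\frac{t_i}{\frac12+J_k}\in[0,1]
$$

are thus feasible and attain at least $\mathcal T(G)/(\frac12+J_k)$. Because $J_k<1/\sqrt2$, this exceeds $\alpha_\star\mathcal T(G)$.

**Sharpness.** Set $\theta=\pi/8$, so that

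$$
\cos\theta\,(\cos\theta+\sin\theta)=\frac{1+\sqrt2}2=\frac1{\alpha_\star}. \tag{8}
$$

Let $z_1,\dots,z_n$ be unit vectors forming a centered regular simplex. Let $e_1,\dots,e_n$ be orthonormal vectors orthogonal to the simplex. Define

$$
g_i^\pm=\sin\theta\,z_i\pm\cos\theta\,e_i,
\qquad
\phi_i^\pm=\tfrac12\left(\sqrt{1-1/n}\;z_i\pm e_i\right).
$$

The $2n$ gradient rows are unit vectors with sum zero. Since $\|z_i-z_j\|^2=2n/(n-1)$, any two update rows are at distance exactly $1$. Therefore

$$
\mathcal T(G)\ge n\left(\cos\theta+\sqrt{1-1/n}\,\sin\theta\right).
$$

For a feasible scaled RowNorm update, the $e_i$ component of $r_i^+g_i^+-r_i^-g_i^-$ gives $(r_i^++r_i^-)\cos\theta\le1$. Thus $\mathcal T_{\rm sc}(G)\le n/\cos\theta$. Letting $n\to\infty$ and applying equation (8) completes the proof.

## Appendix C. The two protocols

This appendix proves the upper bounds in equation (4). Here and below we use Hoeffding's inequality: a sum of independent variables with ranges of lengths $\ell_t$ exceeds its mean by $z$ with probability at most $\exp(-2z^2/\sum_t\ell_t^2)$.

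Fix $\varepsilon\in(0,1/8)$. In both protocols, each token announces whether its row is zero. If it is not, the token announces $\hat\nu_i$, the norm $\|g_i\|$ rounded down to an integer power of $1+\varepsilon$. This takes $O(\log(V/\varepsilon))$ bits per token.

**Random signs.** Suppose $\delta>0$ and let $\ell=\lceil5\varepsilon^{-2}\log(V^2/\delta)\rceil$. The shared string specifies $\ell$ independent standard Gaussian vectors. Each nonzero row announces the signs of its inner products with them.

Two rows at angle $\vartheta$ disagree on each sign with probability $\vartheta/\pi$. Let $\hat c_{ij}$ be the cosine of $\pi$ times their observed fraction of disagreements. By Hoeffding's inequality and a union bound, $|\hat c_{ij}-\langle u_i,u_j\rangle|\le\varepsilon$ for all pairs, except with probability $V^2e^{-2\ell\varepsilon^2/\pi^2}\le\delta$.

All workers compute the same solution of the following convex program, indexed by the nonzero rows:

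$$
\max_{0\le r_i\le1}\ \sum_i\hat\nu_ir_i
\qquad\text{subject to}\qquad
r_i^2+r_j^2-2\hat c_{ij}r_ir_j\le1+2\varepsilon\quad(i<j).
$$

They output $\phi_i=r_iu_i/\sqrt{1+4\varepsilon}$, and $\phi_i=0$ on zero rows.

Suppose the estimates are accurate. Then $\|r_iu_i-r_ju_j\|^2\le1+4\varepsilon$ and $r_i\le1$, so $D(\Phi)\le1$. The vector $r^\star$ from Appendix B is feasible for the program, so

$$
\sum_i\|g_i\|r_i\ge\sum_i\hat\nu_ir_i^\star\ge\frac{\alpha_\star\mathcal T(G)}{1+\varepsilon}.
$$

The output therefore has ratio $(1-3\varepsilon)\alpha_\star$. The cost is $O(\varepsilon^{-2}V\log(V/\delta))$.

**Quantized rows.** Fix an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^d$ points. Each nonzero row announces a net point $\hat u_i$ nearest to $u_i$. Put $\hat g_i=\hat\nu_i\hat u_i$, or $\hat g_i=0$ for a zero row. Then $\|\hat g_i-g_i\|\le2\varepsilon\|g_i\|$.

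All workers compute the same maximizer of $\langle\hat G,\Phi\rangle_F$ over centered $\Phi$ with $D(\Phi)\le1$. Every such $\Phi$ has rows of norm at most $1$, and RowNorm shows that $\sum_i\|g_i\|\le2\mathcal T(G)$. Hence $|\langle\hat G-G,\Phi\rangle_F|\le4\varepsilon\mathcal T(G)$ on the whole feasible set. The output always has ratio $1-8\varepsilon$. For $d\ge\log V$, the cost is $O(Vd\log(1/\varepsilon))$.

## Appendix D. Proof of the barrier at $2\sqrt2-2$

This appendix proves equation (5). Set

$$
q=d,\qquad n=\lfloor V/3\rfloor-1\ge V/4,\qquad
\kappa=20\sqrt{\frac{m/V+\log V}d}.
$$

We must show that $\alpha\le\alpha_\star+8\kappa$, so we may assume $\kappa\le1/10$.

Let $\theta=\pi/8$ and $\rho=\cos2\theta$. Draw independent $\rho$-correlated pairs $(x_i,y_i)$, take $G=G(X,Y)$, and define

$$
v_i=\frac{x_i+y_i}{2\cos\theta},\qquad w_i=\frac{x_i-y_i}{2\sin\theta}.
$$

**Typical inputs.** The Gram matrix of these $2n$ vectors has the identity as its expectation. Each entry is a sum of $d$ independent terms in $[-7/d,7/d]$, because $\sin^{-2}\theta<7$. All entries are therefore within $\kappa$ of their means, except with probability $8n^2e^{-\kappa^2d/98}\le V^{-2}$.

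Also, $\mathbb E\|\sum_iv_i\|^2=n$. By Markov's inequality and $d\le4n$, we have $\|\sum_iv_i\|\le\kappa n$, except with probability $1/(\kappa^2n)\le1/100$.

**Advice cannot supply new directions.** Fix the shared string and one advice string $\tau$, whether or not the advisor would choose it. Alice's output is then a function of $X$, and Bob's is a function of $Y$. Where an output is undefined, take it to be zero.

Let $\xi_i=\phi_i-\phi_0$ and $\zeta_i=\psi_i-\psi_0$, replacing any of these vectors by zero if its norm exceeds $1$. Put

$$
Z_A(\tau)=\sum_i\langle\rho x_i-y_i,\xi_i\rangle,
\qquad
Z_B(\tau)=\sum_i\langle x_i-\rho y_i,\zeta_i\rangle .
$$

Given $X$, the first sum consists of $nd$ independent mean-zero terms, whose squared range lengths total at most $4n/d$. Hence $\Pr[Z_A(\tau)>\kappa n]\le e^{-\kappa^2nd/2}$. Conditioning on $Y$ gives the same bound for $Z_B(\tau)$. By a union bound, both sums are at most $\kappa n$ for every $\tau$, except with probability

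$$
2^{m+1}e^{-\kappa^2nd/2}\le2^{m+1}e^{-50(m+V\log V)}<\frac1{100}.
$$

The three exceptional probabilities total less than $2/3$. There is thus a run in which none of the exceptions occurs and the output has ratio $\alpha$. Fix such a run.

**The optimum.** Assign the row $(w_i+v_i)/2$ to $x_i$, the row $(w_i-v_i)/2$ to $-y_i$, and zero to every other token. The difference of any two rows is a combination of the $v_i$ and $w_i$ whose coefficient vector has $\ell_2$ norm at most $1$ and $\ell_1$ norm at most $2$. Its squared length is at most $1+4\kappa$. Pair $i$ contributes $\cos\theta\|v_i\|^2+\sin\theta\|w_i\|^2$ to the objective. Rescaling gives

$$
\mathcal T(G)\ge n(\cos\theta+\sin\theta)\,\frac{1-\kappa}{1+2\kappa}. \tag{9}
$$

**The output.** Since $D(\Phi)\le1$, no $\xi_i$ or $\zeta_i$ was replaced for the advice actually sent. The scores in equation (7) satisfy

$$
(1+\rho)(a_i+b_i)=\langle x_i+y_i,\xi_i-\zeta_i\rangle+\langle\rho x_i-y_i,\xi_i\rangle+\langle x_i-\rho y_i,\zeta_i\rangle .
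$$

Write $\xi_i-\zeta_i=(\phi_i-\psi_i)+(\psi_0-\phi_0)$, where both terms have norm at most $1$. Summing over $i$ and using $1+\rho=2\cos^2\theta$, we obtain

$$
2\cos^2\theta\,\langle G,\Phi\rangle_F
\le2\cos\theta\left(\sum_i\|v_i\|+\Big\|\sum_iv_i\Big\|\right)+2\kappa n .
$$

The expression in parentheses is at most $n(1+2\kappa)$, so $\langle G,\Phi\rangle_F\le n(1+4\kappa)/\cos\theta$. Equations (8) and (9) now give

$$
\alpha\le\alpha_\star\frac{(1+4\kappa)(1+2\kappa)}{1-\kappa}\le\alpha_\star(1+9\kappa)\le\alpha_\star+8\kappa .
$$

## Appendix E. Hiding correlated pairs from a protocol

This appendix shows that a short transcript, even together with one party's planted positions, barely changes when correlated pairs are planted.

Fix $\rho\in(0,1)$ and an integer $L\ge1$. Let $n=LN$ and divide $\{1,\dots,n\}$ into $L$ blocks of size $N$. A *selection* $I=(I_1,\dots,I_L)$ takes one index from each block. Write $x_I=(x_{I_1},\dots,x_{I_L})$, and identify $Q^L$ with the cube $\{\pm1\}^{Lq}$. We compare two distributions:

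- Under $P_0$, the inputs $X,Y$ and selections $I,J$ are independent and uniform.
- Under $P_1$, the selections are independent and uniform. Given them, $(x_I,y_J)$ is $\rho$-correlated and all other vectors are independent and uniform.

Let $\Pi$ be the transcript of a deterministic $M$-bit protocol in which Alice sees only $X$ and Bob sees only $Y$. Put $\beta=M/N$.

**The hiding bound.** For every $K_0>0$ there is $c_1=c_1(\rho,L,K_0)>0$ with the following property. If $n$ is large enough in terms of $\rho,L,K_0$, and if $q\le K_0\log n$ and $\beta\le c_1\log n$, then

$$
\boxed{\operatorname{TV}\big(P_0^{\Pi,I},P_1^{\Pi,I}\big)\le0.05,
\qquad
\operatorname{TV}\big(P_0^{\Pi,J},P_1^{\Pi,J}\big)\le0.05.} \tag{10}
$$

Superscripts denote marginal laws. In the proof, $\mathbb E_0$ is expectation under $P_0$. For functions on the cube, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform measure, while $\mathbb E_\rho$ averages over a $\rho$-correlated pair $(u,v)$.

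**Posterior densities.** The two facts in this step hold for all $q$ and $M$. For a fixed selection $I$, let $f_{\tau,I}$ be the density of $x_I$ given $\Pi=\tau$ under $P_0$, relative to the uniform measure. Define $h_{\tau,J}$ in the same way for $y_J$.

The inputs producing a given transcript form a product set. Hence $X$ and $Y$ remain independent under $P_0$ given $\Pi$. The density of $P_1$ relative to $P_0$ is $\prod_t(1+\rho u_tv_t)$, evaluated at $(u,v)=(x_I,y_J)$. It follows that, for every set $\mathcal E$ of pairs,

$$
P_1[\tau,I,J,\ (x_I,y_J)\in\mathcal E]
=P_0[\tau,I,J]\;\mathbb E_\rho\big[f_{\tau,I}(u)\,h_{\tau,J}(v)\,\mathbf 1_{\mathcal E}(u,v)\big]. \tag{11}
$$

For a density $f$, let $\operatorname{Ent}(f)=\mathbb E[f\log f]\ge0$. For fixed $I$, the mean of $\operatorname{Ent}(f_{\Pi,I})$ is the mutual information between $x_I$ and $\Pi$.

Shifting all indices of a selection cyclically within their blocks gives $N$ disjoint selections. The corresponding tuples are independent, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$, which is at most $M$. Averaging over the initial selection, and arguing in the same way for Bob, gives

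$$
\mathbb E_0\operatorname{Ent}(f_{\Pi,I})\le\beta,
\qquad
\mathbb E_0\operatorname{Ent}(h_{\Pi,J})\le\beta. \tag{12}
$$

**Reduction to the average posterior.** Let $\bar f_\tau$ and $\bar h_\tau$ be the averages of these densities over all selections. Put $\sigma=\sqrt\rho$, and let $T_\sigma$ be the noise operator, which multiplies each Fourier character of degree $j$ by $\sigma^j$. It preserves nonnegativity and means, and $\mathbb E_\rho[f(u)h(v)]=\mathbb E[T_\sigma f\cdot T_\sigma h]$. We will prove that

$$
\mathbb E_0\|T_\sigma\bar f_\Pi-1\|_1\le0.05,
\qquad
\mathbb E_0\|T_\sigma\bar h_\Pi-1\|_1\le0.05. \tag{13}
$$

To see that this suffices, note from equation (11) that the likelihood ratio of $(\tau,I)$ is $\Lambda_{\tau,I}=\mathbb E[T_\sigma f_{\tau,I}\cdot T_\sigma\bar h_\tau]$. Since $T_\sigma f_{\tau,I}$ is a density,

$$
(1-\Lambda_{\tau,I})_+\le\mathbb E\big[T_\sigma f_{\tau,I}\,(1-T_\sigma\bar h_\tau)_+\big].
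$$

Average over $I$ and use $0\le(1-T_\sigma\bar h_\tau)_+\le1$. The result is at most

$$
\mathbb E(T_\sigma\bar f_\tau-1)_++\mathbb E(1-T_\sigma\bar h_\tau)_+
=\tfrac12\|T_\sigma\bar f_\tau-1\|_1+\tfrac12\|T_\sigma\bar h_\tau-1\|_1 .
$$

The first distance in equation (10) equals $\mathbb E_0(1-\Lambda_{\Pi,I})_+$, so equation (13) bounds it by $0.05$. The second distance is symmetric. By the same symmetry, it remains to prove equation (13) for $\bar f$.

**Low degrees.** Choose $t\in(0,1)$ so small that $c_2=tLK_0$ satisfies $c_2\log(e/t)\le1/4$. Let $k=\lfloor c_2\log n\rfloor$. The number of characters of degree at most $k$ is at most

$$
t^{-k}(1+t)^{Lq}\le\exp\big(c_2\log(e/t)\log n\big)\le n^{1/4}.
$$

Let $\Gamma_\tau$ be the matrix with entries $\mathbb E[\bar f_\tau\chi\chi']$, indexed by these characters, and put $\gamma_\tau=\|\Gamma_\tau-\mathrm{Id}\|_F$.

The diagonal entries equal $1$. An off-diagonal entry is the conditional expectation, given $\Pi=\tau$, of the average of $(\chi\chi')(x_I)$ over all $I$. This average factors over the $L$ blocks. Each factor lies in $[-1,1]$, and at least one is a mean of $N$ independent uniform signs. The average therefore has second moment at most $1/N$. By Jensen's inequality,

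$$
\mathbb E_0\gamma_\Pi^2\le\frac{n^{1/2}}N=\frac L{\sqrt n}. \tag{14}
$$

**Large values.** Fix $\tau$ and split $\bar f_\tau=f'+f''$, where $f'=\bar f_\tau\mathbf 1[\bar f_\tau\le\sigma^{-k}]$. Then $\|f'\|_2\le\sigma^{-k/2}$.

Let $\omega_\tau=\mathbb Ef''$. Since $z\log z\ge-1$, we have $\operatorname{Ent}(\bar f_\tau)\ge\omega_\tau k\log(1/\sigma)-1$. Convexity of $\operatorname{Ent}$ and equation (12) give

$$
\mathbb E_0\omega_\Pi\le\frac{\beta+1}{k\log(1/\sigma)}. \tag{15}
$$

Small mass alone would not control the low-degree part of $f''$, but $\Gamma_\tau$ does. For any polynomial $p$ of degree at most $k$ with $\|p\|_2=1$, the bounds $0\le f''\le\bar f_\tau$ and Cauchy–Schwarz give

$$
(\mathbb E[f''p])^2\le\mathbb E[f'']\;\mathbb E[\bar f_\tau p^2]\le\omega_\tau(1+\gamma_\tau).
$$

Using superscripts for the parts of a function by degree, we conclude that $\|(f'')^{\le k}\|_2^2\le\omega_\tau(1+\gamma_\tau)$.

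**Combining the estimates.** We have

$$
\bar f_\tau-1=f''+\big(\bar f_\tau^{\le k}-1\big)-(f'')^{\le k}+(f')^{>k}.
$$

The row of $\Gamma_\tau$ indexed by the constant character shows that $\|\bar f_\tau^{\le k}-1\|_2\le\gamma_\tau$. Apply $T_\sigma$, which contracts $L_2$ and shrinks the last term by a factor of at most $\sigma^k$. Bounding the first term in $L_1$ and the others in $L_2$ gives

$$
\|T_\sigma\bar f_\tau-1\|_1\le\omega_\tau+\gamma_\tau+\sqrt{\omega_\tau(1+\gamma_\tau)}+\sigma^{k/2}.
$$

Take $c_1=10^{-3}c_2\log(1/\sigma)$. By equations (14) and (15) and Cauchy–Schwarz, the right side has expectation at most $10^{-3}+10^{-3/2}+o(1)$, uniformly over the protocol. This is below $0.05$ for large $n$, which proves equations (13) and (10).

## Appendix F. Proof of the barrier at $1/\sqrt2$

This appendix proves equation (6). On independent inputs, a protocol that beats RowNorm must give large scores to typical tokens. We show that it then does so on planted pairs too, where large scores violate the diameter bound.

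Fix $\alpha\in(1/\sqrt2,1)$. Choose $\varepsilon<1$, the reciprocal of an integer, such that $\alpha\sqrt{2/(1+\varepsilon)}\ge1+10\varepsilon$. Set $\rho=1-\varepsilon^2$ and $L=100/\varepsilon^2$. Let $n$ be the largest multiple of $L$ with $n+1\le V/3$, and let $q_0=\lceil6\varepsilon^{-2}\log n\rceil$. For large $K(\alpha)$, we have $q_0\le d$ and $n\ge V/4$. For now, let $q$ be any integer in $[q_0,d]$.

Consider an $m$-bit protocol with ratio $\alpha$ and failure probability at most $\delta\le1/3$, run on $G(X,Y)$. Probabilities below include the shared string. We apply Appendix E for each value of the string and then average.

**Publishing the scores.** After the protocol ends, the parties clip their scores to $[-1,1]$, round them down to multiples of $\varepsilon$, and announce the results $\hat a_i,\hat b_j$. The extended transcript $\Pi$ has $M=m+O(V)$ bits.

Let $\bar a,\bar b$ be the means of the announced scores, and let $\hat a_I,\hat b_J$ be their means over the selections. Define the events

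$$
F_A=\{\bar a+\bar b\ge1+8\varepsilon,\ \ \hat a_I\ge\bar a-\varepsilon\},
\qquad
F_B=\{\hat b_J\ge\bar b-\varepsilon\},
\qquad
F=F_A\cap F_B.
$$

The event $F_A$ depends only on $(\Pi,I)$, and $F_B$ depends only on $(\Pi,J)$.

**Independent inputs force large scores.** Under $P_0$, the $2n$ rows $x_i,-y_j$ have pairwise inner products at least $-\varepsilon$, except with probability $2n^2e^{-\varepsilon^2q/2}\le2/n$. In that case, divide these rows by $\sqrt{2+2\varepsilon}$ and put zero elsewhere. This update is feasible, so $\mathcal T(G)\ge n\sqrt{2/(1+\varepsilon)}$.

If the protocol also succeeds, equation (7) shows that the scores sum to at least $n(1+10\varepsilon)$. After rounding, $\bar a+\bar b\ge1+8\varepsilon$.

Given $\Pi$, the variable $\hat a_I$ has mean $\bar a$ and variance at most $1/L$ under $P_0$. By Chebyshev's inequality, it falls below $\bar a-\varepsilon$ with probability at most $0.01$. The same holds for Bob. Therefore, for large $n$,

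$$
P_0(F_A)\ge\frac23-\frac2n-0.01\ge0.6,
\qquad
P_0(F_B)\ge0.99. \tag{16}
$$

**Planted pairs forbid large scores.** Let $\mathcal E$ be the event, depending only on $(x_I,y_J)$, that

$$
\Big\|\frac1L\sum_lx_{I_l}\Big\|^2\le4\varepsilon^2
\qquad\text{and}\qquad
\frac1L\sum_l\|x_{I_l}-y_{J_l}\|^2\le4\varepsilon^2 .
$$

For a $\rho$-correlated pair, each left side is a mean of $q$ independent variables in $[0,4]$. Their expectations are $1/L$ and $2\varepsilon^2$, respectively. Hoeffding's inequality gives

$$
P_1(\mathcal E^c)\le2e^{-\varepsilon^4q/2}. \tag{17}
$$

For all $i,j$,

$$
a_i+b_j=\langle x_i,\phi_i-\psi_j\rangle+\langle x_i-y_j,\psi_j-\psi_0\rangle+\langle x_i,\psi_0-\phi_0\rangle .
$$

Suppose that $\mathcal E$ holds and $D(\Phi)\le1$. Averaging this identity over the $L$ pairs $(I_l,J_l)$ yields $\hat a_I+\hat b_J\le1+2\varepsilon+2\varepsilon$. On $F$, however, $\hat a_I+\hat b_J\ge1+6\varepsilon$. The output is therefore infeasible on $F\cap\mathcal E$, and

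$$
\delta\ge P_1(F\cap\mathcal E). \tag{18}
$$

**Dependence on the vocabulary.** Take $q=q_0$ and $K_0=7\varepsilon^{-2}$. If $\beta\le c_1\log n$, equations (10) and (16) give $P_1(F_A)\ge0.55$ and $P_1(F_B)\ge0.94$. Equations (17) and (18) then give $\delta\ge0.49-o(1)$, contradicting $\delta\le1/3$.

Hence $M>(c_1/L)\,n\log n$. Subtracting the $O(V)$ bits used for the scores leaves

$$
m=\Omega(V\log V). \tag{19}
$$

**Dependence on the failure probability.** Now take $q=d$. We use the following consequence of reverse hypercontractivity (Mossel et al., 2006). If subsets $A,B$ of the cube each have uniform measure at least $s$, then a $\rho$-correlated pair lies in $A\times B$ with probability at least $s^{2/(1-\rho)}$.

By equations (12) and (16) and Markov's inequality, the following holds with $P_0$-probability at least $0.59-0.2=0.39$: the event $F$ occurs, and both $\operatorname{Ent}(f_{\Pi,I})$ and $\operatorname{Ent}(h_{\Pi,J})$ are at most $10\beta$. Fix such an outcome $(\tau,I,J)$, and abbreviate its densities to $f,h$.

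The set $A=\{f\ge1/2\}$ has mass at least $1/2$ under $f$. If $\mu$ is its uniform measure, the data processing inequality gives

$$
10\beta\ge\operatorname{Ent}(f)\ge\tfrac12\log(1/\mu)-\log2 .
$$

Thus $\mu\ge s:=e^{-20\beta}/4$. The same bound holds for $B=\{h\ge1/2\}$. Using equation (17), we get

$$
\mathbb E_\rho[f(u)h(v)\mathbf 1_{\mathcal E}(u,v)]\ge\tfrac14\left(s^{2/\varepsilon^2}-2e^{-\varepsilon^4d/2}\right)_+.
$$

Sum equation (11) over these outcomes and apply equation (18). Since $4/0.39<11$,

$$
s^{2/\varepsilon^2}\le11\delta+2e^{-\varepsilon^4d/2}
\le13\exp\left(-\frac{\varepsilon^4}2\min\{d,\log(1/\delta)\}\right).
$$

Taking logarithms shows that $\beta+1=\Omega(\min\{d,\log(1/\delta)\})$. Since $\beta=LM/n$, it follows that

$$
m+O(V)=\Omega\big(V\min\{d,\log(1/\delta)\}\big).
$$

By equation (19), the left side is $O(m)$. Adding equation (19) and using $\min\{d,\log(V/\delta)\}\le\log V+\min\{d,\log(1/\delta)\}$ proves equation (6).
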